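\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Calibeating with Few Forecast Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of calibeating a forecaster is governed by the number $|Q|$ of distinct values it announces. We ask how many distinct values the calibeating learner must announce itself. Existing algorithms with a logarithmic rate use polynomially many in the horizon $T$.
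We first show that, for every mixable proper loss on a fixed number of outcomes, $O(|Q|\log T)$ values suffice for the rate $O(|Q|\log T)$. For the Brier and log losses, this many are necessary even for the rate $T^{0.99}$. We also determine the worst-case dependence on the number $K$ of outcomes up to a factor $\log\log K$.
Second, we show that multi-calibeating $N$ forecasters is quadratically more expensive. For bounded mixable losses, the optimal rate is attainable with $\tilde O(|Q|^2)$ values regardless of $N$, and $\Omega(|Q|^2)$ can be necessary.
Finally, for general bounded proper losses, we attain the minimax rates of both problems with a number of values nearly linear in $|Q|$.
\end{abstract}

\section{Introduction}

A probabilistic forecaster is usually assessed by grouping together the rounds on which it announced the same value. Its loss then splits into a calibration error and a refinement score, the latter being the loss that remains once each group is relabeled optimally. Foster and Hart~\cite{FH23} showed that an online learner can match the refinement score of any external forecaster, and called this \emph{calibeating}. Chen, Huang, Jordan and Luo~\cite{CHJL26} derived the optimal rates through reductions to online learning. These rates grow with the number $|Q|$ of values announced by the forecaster.

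The theory thus asks its input to take few values, while its own output can take a new value in every round. Such an output has singleton groups, so its refinement score carries no information and it cannot in general be calibeaten in turn. The usual remedy is a fixed grid. For the Brier loss, rounding to a grid of width $\varepsilon$ costs order $\varepsilon^2T$, so a logarithmic rate calls for about $\sqrt T$ grid points even with two outcomes. A learner could instead introduce values as it goes. How many does it need?

\subsection{Our Results}

We answer this question in the model of~\cite{CHJL26}, with a randomized learner and an oblivious adversary. Table~\ref{tab:main} summarizes the bounds. We do not address running time.

\paragraph{Calibeating takes logarithmically many values (Section~\ref{sec:single}).}
For every mixable loss, $O(K|Q|\log T)$ values suffice for a rate of $O_K(|Q|\log T)$ (Theorem~\ref{thm:single}). This includes the unbounded log loss. The proof cuts each group of rounds into $O(K\log T)$ phases, in each of which the learner randomizes between just two forecasts. Conversely, any polynomial improvement over the trivial rate requires $\Omega(|Q|\log T)$ values for the Brier and log losses, and $\Omega(K|Q|\log T/\log\log K)$ values for some bounded mixable loss (Theorem~\ref{thm:single-lower}).

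\paragraph{Multi-calibeating takes quadratically many values (Section~\ref{sec:multi}).}
For every bounded mixable loss, the rate $O(\log N+K|Q|\log T)$ is attainable with $O(K^2|Q|^2\log^6T)$ values (Theorem~\ref{thm:multi}). The count does not involve $N$. The square cannot be avoided, already with eight outcomes (Theorem~\ref{thm:multi-lower}): a learner who is unsure which of two values the best forecaster will use needs a value between them, and different pairs can require different compromises.

\paragraph{Minimax rates with few values for bounded losses (Section~\ref{sec:bounded}).}
At the $\sqrt T$ rates of general bounded losses the square disappears. We match the minimax rates of~\cite{CHJL26} up to absolute constants, using $O(K|Q|\log T)$ values for one forecaster and $O(K|Q|\log^3T)$ values for any number (Theorem~\ref{thm:bounded}).

\begin{table}[t]
\centering
\caption{Rates and numbers of values for fixed $K$. Each entry lists the rate, then the number of values. The entries from~\cite{AFK26} result from applying that algorithm to a net. Lower bounds are for the worst loss in the class, in the ranges of Theorems~\ref{thm:single-lower} and~\ref{thm:multi-lower}.}
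\label{tab:main}
\resizebox{\textwidth}{!}{
\begin{tabular}{lllll}
\toprule
Setting & Loss class & Prior work & \textbf{This paper} & Values needed\\
\midrule
Calibeating & Mixable & $O(|Q|\log T)$; $\mathrm{poly}(T)$ \cite{CHJL26} & $O(|Q|\log T)$; $O(|Q|\log T)$ & $\Omega(|Q|\log T)$\\
& Bounded & $\tilde O(\sqrt{|Q|T})$; $|Q|\,\mathrm{polylog}\,T$ \cite{AFK26} & $O(\sqrt{|Q|T})$; $O(|Q|\log T)$ & $\Omega(|Q|\log T)$\\
\midrule
Multi- & Bounded mixable & $O(\log N+|Q|\log T)$; $\mathrm{poly}(T)$ \cite{CHJL26} & $O(\log N+|Q|\log T)$; $O(|Q|^2\log^6T)$ & $\Omega(|Q|^2)$\\
calibeating & Bounded & $\sqrt T\,\mathrm{poly}(|Q|,\log NT)$; $\mathrm{poly}(|Q|,\log NT)$ \cite{AFK26} & $O(\sqrt{T\log N}+\sqrt{|Q|T})$; $O(|Q|\log^3T)$ & $\Omega(|Q|\log T)$\\
\bottomrule
\end{tabular}}
\end{table}

\subsection{Related Work}

\paragraph{Calibeating.}
Following~\cite{FH23,LNPR22,CHJL26}, recent papers extend calibeating to families of proper losses~\cite{FH26,FGM26} and improve the rates at which it can be combined with calibration~\cite{HTY26}. To our knowledge, this literature limits the learner's values only through fixed grids, such as that of~\cite{FKO25}.

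\paragraph{Learning with few distinct actions.}
The closest work is by Asi, Feldman, Kale, Koren, Singhal and Talwar~\cite{AFK26}, who obtain $\tilde O(\sqrt T)$ regret in the expert problem while following only polylogarithmically many distinct experts. They prove a lower bound logarithmic in the number of experts. Their principle that a lead built up earlier lets the learner postpone new actions underlies our upper bounds too. Their guarantee does not give logarithmic rates, and for multi-calibeating it gives a count that grows with $N$. Limiting the number of \emph{switches} is more restrictive, and costs polynomial regret when the budget is logarithmic~\cite{AT18}.

\paragraph{Tools from online learning and aggregation.}
Section~\ref{sec:single} uses exponential weights with a prior on the learning rate, as in Squint~\cite{KE15}, and the lopsided two-expert rule of~\cite{SNL14}, which~\cite{CHJL26} also employ. Section~\ref{sec:multi} adapts the weight update and rounding of online set cover~\cite{AAABN09} and Audibert's star estimator~\cite{Aud07}. It removes knowledge of the outcome distribution by forecast hedging, also known as defensive forecasting~\cite{FH21,VTS05}.

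\section{Model}

There are $K\ge2$ outcomes, identified with the vertices of the simplex $\Delta_K$. In round $t\in[T]$ the learner sees external forecasts $q_t^{(1)},\dots,q_t^{(N)}$, announces $p_t\in\Delta_K$, and then sees the outcome $y_t$. The external forecasts and outcomes are fixed in advance. Each forecaster takes at most $|Q|$ values, and the rounds on which it takes a given value form a \emph{bin}. We assume $T\ge3$ and $K|Q|\le T$.

The loss $\ell$ is proper: $\ell(p,x):=\E_{y\sim x}\ell(p,y)$ is minimized at $p=x$. We allow the value $+\infty$, with $\ell(x,x)$ finite. The cumulative loss and the refinement scores are
\[
L_T=\sum_t\ell(p_t,y_t),\qquad R_T^{(n)}=\sum_q\ \min_{p\in\Delta_K}\sum_{t:\,q_t^{(n)}=q}\ell(p,y_t).
\]

\begin{definition}[Rate and number of values]
A learner has \emph{multi-calibeating rate} $\alpha$ if $\E L_T\le\min_nR_T^{(n)}+\alpha$ on every input. For $N=1$ this is its \emph{calibeating rate}. It \emph{uses $V$ values} if $\E\,|\{p_1,\dots,p_T\}|\le V$ on every input.
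\end{definition}

\begin{definition}[Mixability]
The loss is $\gamma$-mixable if for every distribution $\pi$ on $\Delta_K$ some forecast $p$ satisfies $e^{-\gamma\ell(p,y)}\ge\E_{p'\sim\pi}e^{-\gamma\ell(p',y)}$ for all $y$.
\end{definition}

In the upper bounds for mixable losses we replace $\ell(p,y)$ by $\gamma(\ell(p,y)-\ell(y,y))$. This \emph{normalized} loss is nonnegative and $1$-mixable, and all rates are multiplied by $\gamma$. The set
\[
W_\ell=\{w\in\R_{\ge0}^K:\ \text{some $p$ has } w_y\le e^{-\ell(p,y)}\text{ for all }y\}
\]
is then convex, lies in $[0,1]^K$, and contains $0$ and the standard basis vectors. To \emph{play} $w$ means to announce a fixed such $p$, at a loss of at most $f(w,y):=-\log w_y$. Write $u\circ v=(u+v)/2$. For positive vectors $u,v$ and $x=f(u,y)-f(v,y)$,
\begin{equation}\label{eq:mid}
\frac{f(u,y)+f(v,y)}2-f(u\circ v,y)=\log\cosh\frac x2\ \ge\ \frac{\min\{x^2,|x|\}}9 .
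\end{equation}
Unless indicated, the constants in $O(\cdot)$ are absolute from here on. We write $x_\pm=\max\{\pm x,0\}$.

\section{Calibeating Takes Logarithmically Many Values}\label{sec:single}

This section treats one forecaster. For the Brier and log losses the best possible rate is $\Omega(|Q|\log(T/|Q|))$~\cite{CHJL26}, which the following theorem matches for fixed $K$.

\begin{theorem}\label{thm:single}
Let $\ell$ be a $\gamma$-mixable proper loss and $m=K|Q|\log(e+T/|Q|)$. Algorithm~\ref{alg:single} announces $O(m)$ distinct values on every run and has calibeating rate $O(\gamma^{-1}m\log K)$. It needs to know neither $T$ nor $|Q|$.
\end{theorem}

The main step is a reduction to two-action problems. In each phase one action is the mean of a distribution and the other is a sample from it. It suffices to collect \emph{half} of any advantage that the sample has over the mean.

\begin{lemma}\label{lem:phases}
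Let $W\subset\R^d$ be nonempty, bounded, open and convex. Suppose each of $f_1,\dots,f_n:W\to[0,\infty)$ is either affine with values in $[0,1]$ or of the form $-\log w_i$, and has average at most $b$ over $W$. Put $H=(d+1)\log\big(e+\frac{bn}{d+1}\big)$.

There is a deterministic online procedure, not knowing $n$, that cuts the rounds into $O(H)$ consecutive phases and names a distribution $\nu_j$ on $W$ before phase $j$, with the following property. If $\bar w_j$ is the mean of $\nu_j$, $F_j$ is the sum of the functions in phase $j$, and
\[
\Lambda_j=F_j(\bar w_j)-\tfrac12\,\E_{w\sim\nu_j}\big(F_j(\bar w_j)-F_j(w)\big)_+,
\]
then $\sum_j\Lambda_j\le\inf_{u\in W}\sum_tf_t(u)+O(H)$.
\end{lemma}

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{Two Forecasts per Phase (one copy for each bin)}\label{alg:single}
Run Lemma~\ref{lem:phases} on the interior of $W_\ell$ with $f_t=f(\cdot,y_t)$.\;
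\For{each phase $j$}{
Draw $w\sim\nu_j$. Set $X=\max\{1,\max_y\log(w_y/\bar w_{j,y})\}$, $\kappa=1/(9X)$ and $s=1$.\;
\For{each round $t$ of the phase}{
Play $\bar w_j\circ w$ with probability $\theta_t=s/(1+s)$, and $\bar w_j$ otherwise.\;
Multiply $s$ by $1+\kappa a_t$, where $a_t=f_t(\bar w_j)-f_t(\bar w_j\circ w)$.\;
}}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
The phases are determined by the input alone. Fix a phase and its sample $w$, and let $x_t=f_t(\bar w_j)-f_t(w)$. Then $a_t=\log\frac{1+e^{x_t}}2$, so $|a_t|\le\min\{|x_t|,X\}$ and $\kappa a_t^2\le\min\{x_t^2,|x_t|\}/9$. By~\eqref{eq:mid},
\[
\log(1+\kappa a_t)\ge\kappa(a_t-\kappa a_t^2)\ge\kappa x_t/2 .
\]
Round $t$ multiplies $1+s$ by $1+\kappa\theta_ta_t$. With $s$ at its final value, this gives
\[
\kappa\sum_t\theta_ta_t\ \ge\ \log\frac{1+s}2\ \ge\ \frac\kappa2\Big(\sum_tx_t\Big)_+-\log2 .
\]
The expected loss in the phase is therefore at most $\Lambda_j+9\,\E X$. Since $\E w=\bar w_j$, Jensen's inequality gives $\E X\le1+\E\log(1+\sum_yw_y/\bar w_{j,y})\le1+\log(K+1)$.

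It remains to bound $b$. The set $re_y+(1-r)W_\ell$ lies in $W_\ell$, so a uniform $w\in W_\ell$ has $\Pr(w_y<r)\le1-(1-r)^K\le Kr$. Hence $\E[-\log w_y]=\int_0^1\Pr(w_y<r)\,dr/r\le K$. A bin with $n$ rounds thus has $H=O(K\log(e+n))$, uses $O(H)$ values, and has expected regret $O(H\log K)$. Sum over the bins using concavity.
\end{proof}

The number of values cannot be reduced by settling for a much worse rate. The proof is in Appendix~\ref{app:single}.

\begin{theorem}\label{thm:single-lower}
Fix $c>0$ and let $T$ be large enough in terms of $c$. Suppose a learner uses $V$ values and has calibeating rate $\alpha\ge1$, where $\alpha K|Q|^2\le T^{1-c}$.
\begin{enumerate}
\item[(a)] For the Brier and log losses, $V=\Omega_c(|Q|\log T)$.
\item[(b)] For each $K\ge16$ there is a bounded mixable proper loss, depending only on $K$, for which $V=\Omega_c(K|Q|\log T/\log\log K)$.
\end{enumerate}
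\end{theorem}

\subsection{Analysis: Proof of Lemma~\ref{lem:phases}}

We use the following standard properties; see~\cite[Section~5]{LV07}.

\begin{fact}\label{fact:lc}
Affine images of log-concave random vectors are log-concave. If a real log-concave $\xi$ has standard deviation $s>0$, then $r\mapsto\Pr(\xi\ge r)$ is log-concave, $\Pr(\xi\ge\E\xi)\ge1/e$, the density of $\xi$ is at most $1/s$, and $\Pr(|\xi-\E\xi|>rs)\le e^{1-r}$.
\end{fact}

It follows that $\xi\ge\E\xi+s/10$ and $\xi\le\E\xi-s/10$ each have probability at least $1/4$. If moreover $\xi>0$ and $\E\xi=1$, then
\begin{equation}\label{eq:pos}
\E\xi^2=O(1)\qquad\text{and}\qquad\E|\log\xi|\le2 .
\end{equation}
Indeed, positivity forces $s\le10$. Also $\E(\log\xi)_+\le\E\xi=1$, while log-concavity gives $\Pr(\xi\ge r)\ge e^{-r}\ge1-r$ on $[0,1]$, so $\E(\log\xi)_-\le1$.

\paragraph{The procedure.}
Let $\eta_0\in(0,1)$ be a small absolute constant. We keep a distribution $P_j$ on pairs $(\eta,w)$. Under $P_1$ the point $w$ is uniform on $W$, and $\eta$ is independent with density proportional to $\eta^d$ on $(0,\eta_0)$. After phase $j$, set
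\[
dP_{j+1}\ \propto\ e^{-\eta(F_j(w)-\Lambda_j)}\,dP_j .
\]
Define $\nu_j$ by $\E_{\nu_j}g(w)=\E_{P_j}[\eta g(w)]/\E_{P_j}\eta$. During phase $j$, let $F$ be the sum of the functions seen so far in the phase, and put
\[
\psi=\eta\,(F(w)-F(\bar w_j)),\qquad D=\E_{P_j}|\chi(\psi)|,\qquad
\chi(x)=\begin{cases}x,&x\le0,\\1-e^{-x},&x>0.\end{cases}
\]
The phase ends as soon as $D\ge4\eta_0$.

In the coordinates $z=(\eta,\eta w)$, the distribution $P_1$ is uniform on a convex set, and $\eta G(w)$ is convex in $z$ whenever $G$ is convex. So every $P_j$ is log-concave in $z$, and $\psi$ is convex in $z$. The mean of $z$ is $(\E\eta)(1,\bar w_j)$, where $\psi$ vanishes.

\paragraph{One round changes $D$ little.}
As $\chi$ is $1$-Lipschitz, round $t$ raises $D$ by at most $\eta_0\,\E|f_t(w)-f_t(\bar w_j)|$. For a bounded affine function this is at most $\eta_0$. For $f_t=-\log w_i$ it is at most $4\eta_0$, by~\eqref{eq:pos} and the identity
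\[
f_t(\bar w_j)-f_t(w)=\log\frac{\eta w_i}{\E[\eta w_i]}-\log\frac\eta{\E\eta}.
\]
Thus $D\le8\eta_0$ at all times.

\paragraph{Every phase makes progress.}
We claim that at the end of each phase, including a final incomplete one,
\begin{equation}\label{eq:progress}
\E_{P_j}e^{-\eta(F_j(w)-\Lambda_j)}\le1-D/8 .
\end{equation}
Let $\sigma_\pm=\E\chi(\psi)_\pm$, so that $D=\sigma_++\sigma_-$ and $\sigma_-=\E\psi_-$. By convexity, $\psi\ge\xi$ for an affine function $\xi$ of $z$ with $\E\xi=0$. Its standard deviation $s$ satisfies $\chi(s/10)/4\le D$, so $s=O(D)$ when $\eta_0$ is small. Since $\chi$ is increasing and $\chi(x)\ge x-x^2/2$,
\begin{equation}\label{eq:balance}
\sigma_+-\sigma_-\ge\E\chi(\xi)\ge-O(D^2).
\end{equation}
Next, $e^{-\psi}=1-\chi(\psi)+(e^{\psi_-}-1-\psi_-)$ and $\psi_-\le\xi_-$. The tail bound for $\xi$ yields
\[
\E e^{-\psi}\le1-\sigma_++\sigma_-+O(D^2).
\]
By the definitions of $\Lambda_j$ and $\nu_j$, we have $\eta(F_j(w)-\Lambda_j)=\psi+\zeta$ with $\zeta=\frac{\sigma_-}2\cdot\frac\eta{\E\eta}$. Here $\E\zeta=\sigma_-/2$, and $\E\zeta^2=O(D^2)$ by~\eqref{eq:pos}. Pointwise,
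\[
e^{-\psi}-e^{-\psi-\zeta}\ge(1-\chi(\psi)_+)(1-e^{-\zeta})\ge\zeta-\zeta^2/2-\chi(\psi)_+\,\zeta .
\]
Since $\chi(\psi)_+\le1$, Cauchy--Schwarz bounds the mean of the last product by $O(D^{3/2})$. Therefore
\[
\E e^{-\psi-\zeta}\le1-\sigma_++\frac{\sigma_-}2+O(D^{3/2})=1-\frac D4-\frac34(\sigma_+-\sigma_-)+O(D^{3/2}).
\]
With~\eqref{eq:balance}, this proves~\eqref{eq:progress} for small enough $\eta_0$.

\paragraph{Total progress is limited.}
Let $J$ be the number of phases, $L=\sum_tf_t$ and $\Lambda=\sum_j\Lambda_j$. Multiplying~\eqref{eq:progress} over the phases gives
\[
Z:=\E_{P_1}e^{\eta(\Lambda-L(w))}\le e^{-(J-1)\eta_0/2}.
\]
Put $\theta=e^{-H/(d+1)}$, so that $\theta bn\le d+1\le H$. We have $\Lambda\ge0$ because the $f_t$ are nonnegative. Restricting to $\eta\le\theta\eta_0$ and applying Jensen's inequality in $w$ gives $Z\ge\theta^{d+1}e^{-\theta bn}\ge e^{-2H}$. Hence $J=O(H)$.

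Finally, let $u\in W$ have $R:=\Lambda-L(u)>0$. Restrict to $\eta\ge\eta_0/2$ and to points $w=(1-\theta)u+\theta w'$ with $w'\in W$. This event has probability at least $\theta^d/2$, and on it $L(w)\le L(u)+\theta L(w')$. Jensen's inequality in $w'$ gives $1\ge Z\ge\frac12e^{\eta_0R/2-2H}$, so $R=O(H)$.\qed

\section{Multi-Calibeating Takes Quadratically Many Values}\label{sec:multi}

We now turn to $N$ forecasters. The reduction of~\cite{CHJL26} would aggregate $N$ copies of Algorithm~\ref{alg:single}, but aggregation at a logarithmic rate can create a new value in every round. We instead select values jointly for all forecasters.

\begin{theorem}\label{thm:multi}
Let $\ell$ be a $\gamma$-mixable proper loss whose normalized version has supremum $B_0\le\infty$, and put $B=1+\min\{B_0,\log KT\}$. Given $T$ and $|Q|$, there is a learner that uses $O(K^2|Q|^2\log^6T)$ values and has multi-calibeating rate $O\big(\gamma^{-1}B(\log N+K|Q|\log T)\big)$.
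\end{theorem}

For a bounded loss such as the Brier loss, this is the rate of~\cite{CHJL26}. For the log loss it is larger by a factor $\log T$. The proof uses two lemmas. The first concerns a rule that sees each cost function \emph{before} acting, and competes with every sequence that takes few values.

\begin{lemma}\label{lem:menu}
Let $\cA$ be a finite set, $k\ge1$ and $H=\log_2(2|\cA|\log T)$. There is a randomized online rule that sees $c_t:\cA\to[0,1]$ and then picks $a_t\in\cA$, such that for all fixed $c_{1:T}$ and all $s_{1:T}\in\cA^T$ taking at most $k$ values,
\[
\E\sum_t\big(c_t(a_t)-c_t(s_t)\big)\le2kH+1,\qquad\E\,|\{a_1,\dots,a_T\}|=O(kH\log^2T).
\]
\end{lemma}

\begin{proof}
Give each $a$ a weight $z_1(a)=1/|\cA|$ and an independent standard exponential threshold. In round $t$, pick the cheapest element among a fixed default and those whose weight exceeds their threshold. With $Z_t(r)=\sum_{a:\,c_t(a)\le r}z_t(a)$, we have $\Pr(c_t(a_t)>r)\le e^{-Z_t(r)}$. Update the weights by
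\[
z_{t+1}(a)=z_t(a)(1+\eta_tu_t(a)),\qquad u_t(a)=\int_{c_t(a)}^1e^{-Z_t(r)}\,\mathbf 1\{Z_t(r)\le\log T\}\,dr .
\]
Here $\eta_t=\exp(-\sum_{i<t}\delta_i/P)$, where $\delta_i$ is the increase in total weight in round $i$ and $P=4kH(1+\log T)$. The weights do not depend on the thresholds.

A weight stops growing once it exceeds $\log T$, so it never exceeds $2\log T$. Since $1+x\ge2^x$ on $[0,1]$, we get $\sum_t\eta_tu_t(a)\le H$ for every $a$. Writing $U_t=u_t(s_t)$ and $\kappa=1/\eta_{T+1}$, we conclude that $\sum_tU_t\le\kappa kH$.

Let $G_t=\int_0^{c_t(s_t)}(1-e^{-Z_t(r)})\,dr\ge0$. Then
\begin{align}
\E c_t(a_t)-c_t(s_t)&\le U_t+1/T-G_t,\label{eq:round}\\
\delta_t/\eta_t=\int_0^1Z_t(r)e^{-Z_t(r)}\,\mathbf 1\{Z_t(r)\le\log T\}\,dr&\le\min\{1,\ G_t+U_t\log T\},\label{eq:mass}
\end{align}
where~\eqref{eq:mass} splits the integral at $c_t(s_t)$ and uses $Ze^{-Z}\le1-e^{-Z}$. Also $1/\eta_{t+1}-1/\eta_t\le2\delta_t/(P\eta_t)$, so
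\[
P(\kappa-1)/2\le\sum_t\delta_t/\eta_t\le T .
\]
If $\kappa\le2$, then~\eqref{eq:round} sums to at most $2kH+1$. If $\kappa>2$, then by~\eqref{eq:mass} it sums to at most $1+(1+\log T)\kappa kH-P\kappa/4=1$. The expected number of thresholds crossed is at most the final total weight, which is $1+P\log\kappa=O(P\log T)$.
\end{proof}

The second lemma is the standard hedging step~\cite{FH21,VTS05}.

\begin{lemma}\label{lem:hedge}
Suppose $g^x\in\R^K$ satisfies $\ip{g^x}{x}\le0$ for each $x\in\Delta_K$. Then some finitely supported distribution over $x$ has $\E g^x_y\le1/T$ for every $y$.
\end{lemma}

\begin{proof}
Otherwise the convex hull of the $g^x$ is disjoint from $(-\infty,1/T)^K$. Separation gives $x'\in\Delta_K$ with $\ip{g^x}{x'}\ge1/T$ for all $x$, which fails at $x=x'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
\emph{Discretization.} For each forecast $p$, the vector with coordinates $(1-\frac1T)e^{-\ell(p,y)}+\frac1{KT}$ lies in $W_\ell\cap[e^{-B},1]^K$. Choose a set $\cA$ of at most $(BT+1)^K$ such vectors whose images under $f$ form a $1/T$-net of all such images in the maximum norm. Then $\log|\cA|=O(K\log T)$.

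Number each forecaster's bins by first appearance. A \emph{hypothesis} $h\in\cH=[N]\times\cA^{|Q|}$ names a forecaster and an element of $\cA$ for each of its bins. It thereby recommends $h_t\in\cA$ at the start of round $t$. For each input, some $h$ satisfies
\begin{equation}\label{eq:net}
\sum_tf(h_t,y_t)\le\min_nR_T^{(n)}+3 .
\end{equation}

\emph{Responding to an outcome distribution.} Given $x_t\in\Delta_K$, let
\[
M_t(u)=\E_{y\sim x_t}f(u,y),\qquad D_t(u,v)=\E_{y\sim x_t}(f(u,y)-f(v,y))^2 .
\]
Run two copies of Lemma~\ref{lem:menu} with $k=|Q|$ and independent random seeds. The first picks $a_t$ for the cost $M_t(\cdot)/B$. The second then picks $u_t$ for the cost $M_t(a_t\circ\cdot)/B$. The learner plays
\[
v_t=a_t\circ(a_t\circ u_t)=\tfrac34a_t+\tfrac14u_t .
\]
Fix $s\in\cA$ and drop the index $t$. By~\eqref{eq:mid}, $M(u\circ u')\le\frac12(M(u)+M(u'))-D(u,u')/(9B)$ on $[e^{-B},1]^K$. Applying this to the pairs $(a,a\circ u)$ and $(a,s)$ gives
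\[
M(v)-M(s)\le\rho(s)-\frac{2D(a,a\circ u)+D(a,s)}{18B},
\]
where
\[
\rho(s)=\tfrac34\big(M(a)-M(s)\big)+\tfrac12\big(M(a\circ u)-M(a\circ s)\big).
\]
Each coordinate of $v$ lies between those of $a$ and $a\circ u$, so $D(v,s)\le2D(a,a\circ u)+2D(a,s)$. With $\lambda=1/(36B)$ we obtain $M(v)-M(s)+\lambda D(v,s)\le\rho(s)$. Since $e^r\le1+r+r^2$ for $|r|\le1$, it follows that
\begin{equation}\label{eq:evar}
\E_{y\sim x}\exp\big(\lambda[f(v,y)-f(s,y)-\rho(s)]\big)\le1 .
\end{equation}

\emph{Choosing the distributions.} Given $x_1,\dots,x_{t-1}$ and a candidate $x_t=x$, let $E^x_{t,h}(y)$ be the exponential in~\eqref{eq:evar} with $s=h_t$, averaged over both seeds. Let $\pi_t$ be the distribution on $\cH$ with $\pi_t(h)\propto\prod_{i<t}E^{x_i}_{i,h}(y_i)$. By~\eqref{eq:evar}, Lemma~\ref{lem:hedge} applies to $g^x_y=\sum_h\pi_t(h)E^x_{t,h}(y)-1$. The learner draws $x_t$ from the resulting distribution with fresh randomness. Only averages over the seeds enter this choice, so \emph{$x_{1:T}$ is independent of the seeds}.

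By induction, $\E\sum_h\prod_tE^{x_t}_{t,h}(y_t)\le(1+1/T)^T|\cH|\le e|\cH|$. Keep only the hypothesis of~\eqref{eq:net} and apply Jensen's inequality, both to the outer expectation and to the averages over seeds:
\[
\E\sum_t\big(f(v_t,y_t)-f(h_t,y_t)\big)\le\frac{1+\log|\cH|}\lambda+\E\sum_t\rho_t(h_t).
\]
Conditionally on $x_{1:T}$, the first copy faces fixed costs. Conditionally also on the first seed, so does the second. Lemma~\ref{lem:menu} therefore bounds the last term by $O(BK|Q|\log T)$, which proves the rate. Under the same conditionings, each copy picks $O(K|Q|\log^3T)$ distinct elements in expectation. Since $v_t$ is determined by the pair $(a_t,u_t)$, the expected number of values is at most the square of this bound.
\end{proof}

Taking pairs is unavoidable, as we prove in Appendix~\ref{app:multi}.

\begin{theorem}\label{thm:multi-lower}
For every $k\ge7$ there is a $\frac18$-mixable proper loss on eight outcomes, with values in $[0,4]$, such that the following holds for $|Q|=2k$, $N=2^{k^2}$ and $T\ge k^{10}$. Every learner that uses $V\le k^2$ values has multi-calibeating rate $\Omega(k^4/V)$.
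\end{theorem}

At $T=k^{10}$ the rate $O(\log N+|Q|\log T)$ is $O(k^2)$, so attaining it requires $\Omega(|Q|^2)$ values. For the same loss and horizon, Theorem~\ref{thm:single} calibeats any single forecaster with $O(|Q|\log|Q|)$ values.

\section{Minimax Rates with Few Values for Bounded Losses}\label{sec:bounded}

Without mixability, the worst-case rates are $\Theta(\sqrt{K|Q|T})$ for calibeating and $\Theta(\sqrt{T\log N}+\sqrt{K|Q|T})$ for multi-calibeating~\cite{CHJL26}. The preceding lemmas attain both without forming pairs.

\begin{theorem}\label{thm:bounded}
Let $\ell$ be a proper loss with values in $[0,1]$. Given $T$ and $|Q|$, there is a learner with multi-calibeating rate $O(\sqrt{T\log N}+\sqrt{K|Q|T})$ that uses $O(K|Q|\log^3T)$ values. For $N=1$, $O(K|Q|\log T)$ values suffice.
\end{theorem}

\begin{proof}
Identify forecasts with their loss vectors in $[0,1]^K$. Let $\cA$ be a $1/T$-net of them in the maximum norm, of size at most $(T+1)^K$, and define $\cH$ as before. We first give a rule that sees $x_t\in\Delta_K$, picks $a_t\in\cA$, uses the stated number of values, and satisfies
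\begin{equation}\label{eq:clair}
\E\sum_t\ip{a_t-h_t}{x_t}\le O(\sqrt{K|Q|T})\qquad\text{for all fixed $x_{1:T}$ and all $h\in\cH$.}
\end{equation}
For general $N$, use Lemma~\ref{lem:menu} with $c_t=\ip{\cdot}{x_t}$. Its bound $O(K|Q|\log T)$ gives~\eqref{eq:clair} if $T\ge K|Q|\log^2T$. For smaller $T$ we can afford to pick the cheapest element of $\cA$ in every round.

For $N=1$, run Lemma~\ref{lem:phases} in each bin on the relative interior of $\operatorname{conv}\cA$, with $f_t=\ip{\cdot}{x_t}$, $d\le K$ and $b=1$. (The case $d=0$ is trivial.) At the start of phase $j$, draw $w\sim\nu_j$ and then two random elements of $\cA$ with means $\bar w_j$ and $w$. In each round pick the cheaper one. The expected cost of the phase is at most $\E\min\{F_j(\bar w_j),F_j(w)\}\le\Lambda_j$. Summing over bins bounds both the number of values and the left side of~\eqref{eq:clair} by $O\big(K|Q|\log(e+\frac T{K|Q|})\big)$, which suffices.

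It remains to choose $x_t$. For each bin of each forecaster, run online gradient descent on $\operatorname{conv}\cA$ with the linear losses $\ip{\cdot}{y_t-x_t}$. The diameter is at most $\sqrt K$ and the gradients have norm at most $\sqrt2$. Average the $N$ current iterates with Hedge weights to get a vector $b_t$, known before $x_t$. The standard regret bounds~\cite{CBL06} give, on every run and for all $h$,
\begin{equation}\label{eq:ref}
\sum_t\ip{b_t-h_t}{y_t-x_t}\le O(\sqrt{T\log N}+\sqrt{K|Q|T}).
\end{equation}
Let $\bar a_t^x$ be the average of $a_t$ over the rule's randomness when it is fed $x_1,\dots,x_{t-1},x$. Draw $x_t$ by Lemma~\ref{lem:hedge} with $g_y^x=\ip{\bar a^x_t-b_t}{y-x}$, and announce $a_t$. Again $x_{1:T}$ is independent of the rule's randomness. The expected excess loss over $h$ in round $t$ is thus the mean of
\[
\ip{\bar a_t^{x_t}-h_t}{y_t}=\ip{\bar a_t^{x_t}-h_t}{x_t}+g^{x_t}_{y_t}+\ip{b_t-h_t}{y_t-x_t}.
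\]
Sum over $t$ and apply~\eqref{eq:clair}, Lemma~\ref{lem:hedge} and~\eqref{eq:ref}. The net adds at most $1$.
\end{proof}

\section{Conclusion}

A learner can calibeat at the optimal rate while announcing only a factor $O(\log T)$ more values than the forecaster it improves, and this factor is necessary. With many forecasters the number of values is bounded independently of $N$, but logarithmic rates can force it to be quadratic in $|Q|$.

Several gaps remain. The bounds for one forecaster differ by $\log\log K$, those for many differ by powers of $\log T$, and our multi-calibeating rate for the log loss carries an extra logarithm. The factor $K$ and the square of $|Q|$ are shown to be necessary only for specially built losses, and the Brier loss may need neither. Finally, our upper bounds rely on the adversary being oblivious, and we leave the adaptive case open.

\appendix

\section{Omitted Proofs in Section~\ref{sec:single}}\label{app:single}

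\subsection{Proof of Theorem~\ref{thm:single-lower}(a)}

We first note that a rate $\alpha$ at time $T$ also holds on every prefix. Extend a given prefix by rounds in one of its bins, with outcomes drawn independently from that bin's empirical distribution $\rho$. The refinement score grows by at most the loss of $\rho$ on the new rounds. By properness, the learner's loss grows by at least as much in expectation.

Write $k=|Q|$. For $q\in[k]$ and $j\ge1$, let
\[
\theta_q=\frac14+\frac{q-1}{2k},\qquad\delta_j=\frac{4^{-j}}k,\qquad I_{q,j}=\Big(\theta_q+\frac{\delta_j}2,\ \theta_q+\frac{3\delta_j}2\Big).
\]
The intervals $I_{q,j}$ are pairwise disjoint subsets of $[\frac14,\frac34]$. Run stages $j=J,J-1,\dots,1$ in this order. In stage $j$, bin $q$ gets $n_j=\lfloor100^{-j}T/k\rfloor$ independent rounds, in which the outcome is $1$ with probability $\mu=\theta_q+\delta_j$ and $2$ otherwise. Take $J=\lfloor\log_{1600}(T/(32\alpha k^2))\rfloor=\Omega_c(\log T)$. Then $\alpha\le kn_j\delta_j^2/16$ for all $j\le J$.

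For both losses, the expected excess loss of $p$ over the true distribution is at least $(p_1-\mu)^2$. It is at most $6(p_1-\mu)^2$ if $p$ is supported on $\{1,2\}$ and $p_1\in[\frac14,\frac34]$. At the end of stage $j$, compare with predicting $\theta_q+\delta_j$ throughout bin $q$. This comparator has expected excess at most
\[
6k\delta_j^2\sum_{i>j}n_i\le\tfrac6{99}\,kn_j\delta_j^2\le kn_j\delta_j^2/16 .
\]
So the learner's expected excess is at most $kn_j\delta_j^2/8$. Each $q$ for which it never announces a forecast with $p_1\in I_{q,j}$ contributes at least $n_j\delta_j^2/4$. In expectation, at least $k/2$ intervals of each stage are therefore hit, and $V\ge kJ/2$.\qed

\subsection{Proof of Theorem~\ref{thm:single-lower}(b)}

\paragraph{The loss.}
Let $d=\lfloor K/4\rfloor$, $w=\lceil\log_2d\rceil$ and $\kappa=1/(32wd)$. The outcomes are pairs $(b,e)$ with $b\in\{0,1\}$ and $e\in\{\pm e_1,\dots,\pm e_d\}$, with duplicates if $4d<K$. An action $(r,v)\in[0,1]\times[-\frac14,\frac14]^d$ costs
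\[
(r-b)^2+\|v\|_\infty^2+\kappa\|v\|_2^2-\ip ve .
\]
Let $\ell(p,\cdot)$ be the cost of the unique action that is optimal under $p$. This loss is bounded and proper. Every action is optimal under some $p$, because the subgradients of $\|v\|_\infty^2+\kappa\|v\|_2^2$ at these points have $\ell_1$-norm at most $1$ and so are possible values of $\E e$. The costs are strongly convex and Lipschitz, hence exp-concave, and so $\ell$ is mixable.

\paragraph{The input.}
Keep $\theta_q,\delta_j,I_{q,j}$ and the order of stages from part (a). For each stage $j$ and bin $q$, draw fresh uniform signs $s\in\{\pm1\}^d$ and run blocks $i=w,\dots,d$ in order. The outcomes of block $i$ are independent, with a law determined by
\[
\E b=\theta_q+\delta_j,\qquad\E e=\frac{2\delta_j}w\sum_{l=i-w+1}^is_le_l .
\]
A stage has $m=k(d-w+1)$ blocks, each of length $n_j=\lfloor\tau^{-j}T/m\rfloor$, where $\tau=129w$. Take $J=\lfloor\log_{16\tau}(T/(32\alpha Kk^2))\rfloor=\Omega_c(\log T/\log\log K)$. Then $n_j\ge1$ and $\alpha\le mn_j\delta_j^2/(16w)$ for $j\le J$.

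Define the \emph{excess} of an action in a block as its expected cost minus $\operatorname{Var}(b)-\delta_j^2$. It equals
\[
(r-\theta_q-\delta_j)^2+(\|v\|_\infty-\delta_j)^2+\frac{2\delta_j}w\sum_{l=i-w+1}^i(\|v\|_\infty-s_lv_l)+\kappa\|v\|_2^2\ \ge0 .
\]
Say the action \emph{fits} the block if $r\in I_{q,j}$ and $s_lv_l>0$ for all $l$ in this sum. An action that does not fit has excess at least $\delta_j^2/(4w)$: use the first term if $r\notin I_{q,j}$, the second if $\|v\|_\infty\le\delta_j/2$, and the third otherwise.

\paragraph{Many blocks need a fitting action.}
At the end of stage $j$, compare in bin $q$ with $(\theta_q+\delta_j,\delta_js)$, using the signs of that stage and bin. Its excess per round is $\delta_j^2/(32w)$ in stage $j$ and at most $4\delta_j^2$ earlier. Its total excess is at most
\[
mn_j\delta_j^2\Big(\frac1{32w}+\frac4{\tau-1}\Big)\le\frac{mn_j\delta_j^2}{16w}.
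\]
The learner's expected excess is thus at most $mn_j\delta_j^2/(8w)$. So, in expectation, it plays a fitting action in at least $m/2$ blocks of stage $j$.

\paragraph{Each action fits few blocks.}
Fix $q,j$, and consider an action with $r\in I_{q,j}$ whose first use among these blocks is in block $i$. The history up to that use is independent of the signs $s_l$ with $l>i$. Conditionally, the action fits block $i+t$ with probability at most $2^{-\min\{t,w\}}$. It therefore accounts for at most $2+d2^{-w}\le3$ blocks in expectation. The intervals $I_{q,j}$ are disjoint, so no action is counted for two pairs $(q,j)$. Hence $V\ge mJ/6$.\qed

\section{Omitted Proofs in Section~\ref{sec:multi}}\label{app:multi}

\subsection{Proof of Theorem~\ref{thm:multi-lower}}

\paragraph{The loss.}
Identify the outcomes with $\pm e_1,\dots,\pm e_4\in\R^4$. Let $u_1,\dots,u_k$ be equally spaced unit vectors in $\R^2$ and $\delta=1/(2k^2)$. Let $C$ be the convex hull of the $2k$ points $A_i=\delta(u_i,0)$ and $A'_j=\delta(0,u_j)$. Put $\ell(p,y)=\|v(p)-y\|_2^2$, where $v(p)$ is the Euclidean projection onto $C$ of the mean of $p$. This loss is proper and at most $4$. It is $\frac18$-mixable, because $v\mapsto e^{-\|v-y\|^2/8}$ is concave on $C$ and every point of $C$ is the mean of some forecast.

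\paragraph{The input.}
There is a block of $n$ independent rounds for each pair $(i,j)\in[k]^2$. Its outcomes have mean $\frac14(u_i,u_j)$. This vector has $\ell_1$-norm below $3/4$, so we can give every outcome probability at least $1/32$. There is one forecaster for each way of choosing $A_i$ or $A_j'$ in every block, and it announces a fixed forecast whose mean is the chosen point. In the remaining $T-k^2n$ rounds the outcomes have mean $\frac14(u_1,0)$ and all forecasters choose $A_1$. This choice is optimal, so the learner gains nothing there in expectation.

\paragraph{What the best forecaster gains.}
In block $(i,j)$ the points $A_i$ and $A'_j$ have the same expected loss, which we call the baseline. Their realized losses differ by $2\delta|S|$, where $S=\sum_t\ip{(u_i,-u_j)}{y_t}$. The summands are independent and centered, are bounded by $1$, and have variance at least $1/8$. By H\"older's inequality,
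\[
\E|S|\ge\frac{(\E S^2)^{3/2}}{(\E S^4)^{1/2}}\ge\frac{(n/8)^{3/2}}{\sqrt3\,n}\ge\frac{\sqrt n}{40}.
\]
A refinement score is at most the forecaster's own loss. So the smallest refinement score is below the total baseline by at least $k^2\delta\sqrt n/40$ in expectation.

\paragraph{What the learner gains.}
The expected gain of $v\in C$ over the baseline in one round of block $(i,j)$ is
\[
g_{ij}(v)=\delta^2-\|v\|^2-\tfrac12\big(\delta-\ip v{(u_i,u_j)}\big)\le\delta^2 .
\]
We claim that it is positive for at most one block. Fix a convex combination $v=\sum_i\lambda_iA_i+\sum_j\lambda'_jA'_j$ and put $\omega=1-\lambda_i-\lambda'_j$. Since $1-\cos(2\pi/k)\ge8/k^2=16\delta$, we have $\delta-\ip v{(u_i,u_j)}\ge16\delta^2\omega$. Also
\[
\delta^2-\|v\|^2\le2\delta\|A_i-v\|\le4\delta^2(\omega+\lambda'_j).
\]
Thus $g_{ij}(v)\le4\delta^2(\lambda_j'-\omega)$, and symmetrically $g_{ij}(v)\le4\delta^2(\lambda_i-\omega)$. A positive gain forces $\lambda_i$ and $\lambda_j'$ to exceed all other coefficients, which proves the claim.

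The learner's expected total gain is therefore at most $V\delta^2n$, and its rate is at least
\[
\frac{k^2z}{40}-Vz^2,\qquad z=\delta\sqrt n .
\]
Take $n=\lfloor(k^4/(40V))^2\rfloor$. As $1\le V\le k^2$ and $k\ge7$, we have $n\ge1$ and $k^2n\le T$. Then $k^2/(160V)\le z\le k^2/(80V)$, and the rate is at least $k^4/(12800V)$.\qed

\end{document}
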